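# Can Guessing Be Faster Than Gradient Descent? The Case of Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess & Check (G&C) trains a neural network by redrawing its weights until they fit the data. It is treated as a thought experiment, useful for studying generalization but far slower than gradient descent. We prove that in deep matrix factorization it can be exponentially faster. Fix the width, take linear activation and a rank two ground truth, and use the normalized prior of Alexander et al. (2025). Let $d$ be the depth and $g>0$ the gap between the top two Lyapunov exponents of the layers. For a broad class of priors, stable gradient descent needs $e^{gd-o(d)}$ steps from any warm start near a prior draw, while G&C needs at most $e^{gd/2+o(d)}$ guesses. For the Gaussian prior we find the exact exponent of G&C, which is below $g/4$ at every width, and we extend the lower bound to gradient flow started at the draw itself. For this prior we also show that $T$ warm-started gradient steps are worth at most $\sqrt T$ guesses, up to a subexponential factor.

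## 1 Introduction

The *volume hypothesis* holds that most weight settings which fit the training data also generalize. It is tested by comparing gradient descent with *Guess & Check* (*G&C*), which draws weights from a prior until they fit [6, 16]. Alexander, Slutzky, Ran-Milo and Cohen [2] made this comparison rigorous in matrix factorization. They proved that large width reduces G&C to chance, and that large depth lets it recover a rank one matrix.

These comparisons concern the quality of the solution, and take for granted that gradient descent wins on speed. A detail in [2] invites a second look: its experiments run G&C up to depth twenty, but stop gradient descent at depth ten because of the cost. Those runs use small initialization, so vanishing gradients may be the whole explanation. We therefore give both methods the same prior, normalized so that the output has unit norm, and ask which one fits the data first.

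Our first contribution is a proof that, for a rank two ground truth, G&C wins by an exponential factor. A deep random product has $\sigma_2/\sigma_1\approx e^{-gd}$, and both methods must bring this ratio to order one. Gradient descent pays at least its reciprocal. G&C pays at most the square root of that, because one lucky entry in the middle layer closes the gap. For the Gaussian prior it pays less than the fourth root. At width five, the width of the depth experiments in [2], gradient flow needs time at least about $1.150^d$, while G&C needs about $1.036^d$ guesses.

Our second contribution concerns restarts. A single run of gradient descent might lose only because it commits to one draw. For the Gaussian prior, we prove that $T$ steps from a warm start succeed with probability at most $\sqrt T\,e^{o(d)}$ times that of one guess. Hence no fixed restart period improves on the exponent of pure guessing.

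The loss in our setting has no spurious local minima [12], and under the Gaussian prior the output of G&C generalizes. To our knowledge, this is the first proof that G&C is exponentially faster than gradient descent on a standard learning problem with these properties.

### 1.1 Paper Organization

Section 2 covers earlier work and Section 3 fixes the setting. Section 4 states the theorems and sketches their proofs. Sections 5 and 6 give limitations and conclusions. Full proofs are in the appendices.

## 2 Related Work

The generalization of G&C has been studied empirically [6, 15, 16] and theoretically [2, 5, 13]. The closest work is [2], whose model and priors we adopt. It shows that a guess fits a rank one target with probability bounded below uniformly in depth, but proves no comparison of running times. Schmidhuber and Hochreiter [17] observed experimentally that weight guessing beats gradient methods on some recurrent network benchmarks.

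Exponential lower bounds for gradient descent on deep linear networks are known. Shamir [18] proved them at width one. Hu, Xiao and Pennington [11] proved them for unnormalized Gaussian initialization at widths polynomially smaller than the depth, complementing the convergence theorem of Du and Hu [7] for wide networks. These bounds have unspecified exponents, so they cannot be compared with the cost of guessing. They also rely on the whole product being or becoming exponentially small. In our setting the product starts at unit norm, the loss does decrease, and the stall comes later. Haas et al. [10] connect Lyapunov gaps to singular value dynamics under an approximation, without a rigorous bound on training time.

We borrow several tools. Exact computations for Gaussian products go back to Newman [14]. Our descent conditions and the Łojasiewicz length argument follow Absil, Mahony and Andrews [1]. The block decomposition in Lemma 3 is the standard device for proving upper semicontinuity of Lyapunov exponents. The cancellation in the middle layer resembles the Mañé–Bochi exchange of Oseledets directions [3], and the volume argument in Appendix C is in the spirit of Kac's return time lemma.

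## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the operator norm of a matrix and for the Euclidean norm of a vector or weight setting. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. Only the depth $d$ tends to infinity, and "with high probability" means with probability tending to one. Constants $c,C>0$ may change between lines and never depend on $d$.

### 3.2 Low Rank Matrix Sensing

Let $m,m'\ge3$, and let $W^*\in\mathbb R^{m\times m'}$ have rank two and $\|W^*\|_F=1$. Given measurement matrices $A_1,\dots,A_n$, the training loss is
$$L(W):=q(W-W^*),\qquad q(Z):=\tfrac1n\textstyle\sum_i\langle A_i,Z\rangle^2 .$$
We assume a restricted isometry property (RIP) of order four with some $\delta\in(0,1)$:
$$(1-\delta)\|Z\|_F^2\le n\,q(Z)\le(1+\delta)\|Z\|_F^2\quad\text{whenever }\operatorname{rank}Z\le4 .$$
Then $L_1:=\min_{\operatorname{rank}W\le1}L(W)$ is positive. Fix a threshold $\epsilon\in(0,L_1)$, and say that $W$ *fits* if $L(W)<\epsilon$. The generalization loss of [2] is at most $\|W-W^*\|_F^2$.

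### 3.3 Matrix Factorization

Fix a width $k\ge\min\{m,m'\}$. A weight setting is $\theta=(W_1,\dots,W_d)$, where $W_1\in\mathbb R^{k\times m'}$, $W_d\in\mathbb R^{m\times k}$, and the other layers are $k\times k$. We put $W(\theta):=W_d\cdots W_1$ and $L(\theta):=L(W(\theta))$. The symbols $L(0)$ and $\nabla L(0)$ always refer to the zero *matrix*.

### 3.4 Gradient Descent

**Definition 1.** For $K\ge1$, a *$K$-run* is either a gradient flow $\dot\theta=-\nabla L(\theta)$, or a sequence $(\theta_t)$ with step sizes $\eta_t\in(0,K]$ such that
$$\|\theta_{t+1}-\theta_t\|\le\eta_t\|\nabla L(\theta_t)\|,\qquad L(\theta_t)-L(\theta_{t+1})\ge\tfrac1K\|\nabla L(\theta_t)\|\,\|\theta_{t+1}-\theta_t\| .$$
In the discrete case, elapsed time is the sum of the step sizes, so it is at most $K$ times the number of steps.

This covers gradient descent with any bounded step sizes that satisfy the Armijo condition.

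**Definition 2.** A *$K$-warm start* for $\theta$ is a weight setting within distance $K$ of $\theta$, whose first and last layers have Frobenius norm at most $K$, and whose loss is at most $L(0)-1/K$. Let $\tau_K(\theta)$ be the infimum of the time needed to fit, over all $K$-warm starts for $\theta$ and all $K$-runs from them.

A warm start thus beats the zero predictor by a margin, and it may be chosen with knowledge of $W^*$. Multiplying the last layer of a prior draw by the best scalar produces one, with probability arbitrarily close to one for large $K$ and $d$ (Lemma 7).

### 3.5 Guess & Check

G&C draws $\theta$ from a prior $\mathcal P$ until $W(\theta)$ fits. The number of guesses is geometric with mean $1/p_d$, where $p_d:=\mathcal P(L(\theta)<\epsilon)$. A guess and a gradient step each take $\Theta(d)$ arithmetic operations.

## 4 Theoretical Analysis

### 4.1 Distributions Over Weight Settings

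Throughout, $\mathcal Q$ is a symmetric distribution on $\mathbb R$ with all moments finite, whose density is bounded above everywhere and bounded below near the origin. Centered Gaussian and uniform distributions qualify.

**Definition 3** (following [2])**.** Let $X_1,\dots,X_d$ have independent entries, those of $X_j$ drawn from $\mathcal Q$ and divided by $\sqrt{m_j}$, where $m_j$ is the number of columns of $X_j$. Put $c_d:=\|X_d\cdots X_1\|_F^{1/d}$. The *normalized prior* $\mathcal P$ is the law of $(X_1/c_d,\dots,X_d/c_d)$.

Let $\lambda_1>\lambda_2$ be the top two Lyapunov exponents of the $k\times k$ layers $X_j$ (Lemma 6), and put $g:=\lambda_1-\lambda_2$. With $\psi$ the digamma function, the Gaussian case is governed by
$$g=\tfrac12\psi\big(\tfrac k2\big)-\tfrac12\psi\big(\tfrac{k-1}2\big),\qquad J:=\log\frac{\Gamma(\frac k2)\,\Gamma(\frac{k-1}2)}{\Gamma(\frac{2k-1}4)^2}.$$
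Lemma 8 shows that $0<J<g/4$ at every width.

### 4.2 Guessing: At Most Half the Gap

**Theorem 1.** *(i) For every $\mathcal Q$, $p_d\ge e^{-gd/2-o(d)}$.*

*(ii) For Gaussian $\mathcal Q$, $p_d=e^{-Jd+o(d)}$. Moreover, the output of G&C satisfies $\|W-W^*\|_F^2\le2n\epsilon/(1-\delta)$ with probability $1-e^{-\Omega(d)}$.*

*Proof sketch (full proof in Appendix A).* Cut the product at its middle layer. Each half has singular value ratio about $e^{-gd/2}$. If the middle layer couples the two leading directions with strength only $e^{-gd/2}$, the product has two comparable singular values. This constrains a single entry. The outer layers can then steer the product to $W^*$ at subexponential cost. In the Gaussian case it is cheaper to spread the luck over all layers, and an exponential tilt gives the exact rate. ∎

### 4.3 Descending: At Least the Whole Gap

**Theorem 2.** *Fix $K\ge1$ and let $\theta\sim\mathcal P$.*

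*(i) For every $\mathcal Q$ and every $\xi>0$, with high probability $\tau_K(\theta)\ge e^{(g-\xi)d}$.*

*(ii) For Gaussian $\mathcal Q$, uniformly over $T\ge1$,*
$$\mathcal P\big(\tau_K(\theta)\le T\big)\le\sqrt T\;p_d\;e^{o(d)} .$$

*Proof sketch (full proof in Appendix B).* Suppose $\sigma_1\sigma_2\le\zeta$ on a ball of constant radius around $\theta$. On this ball, $W$ is within $O(\zeta)$ of the rank one matrices. A Łojasiewicz inequality on that fixed manifold bounds the distance traveled, independently of depth, except while the loss is within $O(\zeta)$ of a critical value. During those periods the loss falls by only $O(\zeta)$, so in time $T$ the weights move $O(\sqrt{T\zeta})$. Leaving the ball therefore takes time $1/\zeta$. A law of large numbers for $\log\zeta$ gives (i), and a fractional moment of $\zeta$ gives (ii). ∎

By part (ii), a restart scheme that allots $T$ warm-started steps to each draw must allot at least $\sqrt T\,p_d^{-1}e^{-o(d)}$ steps in expectation.

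Without a warm start, the trajectory may have to pass near $W=0$, where the Łojasiewicz argument fails. The next theorem handles this passage.

**Theorem 3.** *Let $\mathcal Q$ be Gaussian and $\xi>0$. With high probability, gradient flow from $\theta\sim\mathcal P$ does not fit before time $e^{(g-\xi)d}$. In particular, with high probability it does not fit before time $p_d^{-4}$, the fourth power of the expected number of guesses.*

*Proof sketch (full proof in Appendix C).* We show that the flow reaches a warm start after a short distance. Near $\theta$, the matrix $W$ changes essentially only in scale and sign. Since $W$ is affine in each individual weight, the flow then contracts volume by at most a constant factor. A non-negligible set of slow trajectories would sweep out more volume than is available. ∎

## 5 Limitations

First, we treat linear activation and rank two. The running time bounds use only an RIP of order one, $\epsilon<L_1$, and the existence of a fitting rank two matrix of unit norm. They do not decide which method is faster when fitting requires rank three or more. Second, we prove no matching upper bound for gradient descent. Third, for discrete steps, non-Gaussian priors and restarts, our lower bounds assume a warm start. They do not cover momentum, unstable step sizes, or restart rules that screen draws adaptively. Fourth, other initializations can remove the obstacle: orthogonal layers have no Lyapunov gap. Finally, the $o(d)$ terms depend on the dimensions and on $\epsilon$, so the depth at which guessing takes the lead may be large. We report no experiments.

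## 6 Conclusion

Alexander et al. [2] showed that depth can make gradient descent unnecessary for generalization. We showed that, under the same prior, depth can also make it slower than guessing. Both effects come from the Lyapunov gap. The gap biases the prior toward low rank, and a rare draw closes it more cheaply than local descent does. Whether gradient descent regains the lead at higher rank remains open.

## Appendix A: Proof of Theorem 1

Write $Y:=X_{d-1}\cdots X_2$. We first reduce fitting to a bound on $\sigma_1(Y)/\sigma_2(Y)$, and then estimate the probability of that bound.

### A.1 The Outer Layers Steer the Product

**Lemma 1.** *For $H\ge1$, $p_d\ge cH^{-k(m+m')}\,\mathbb P\big(\sigma_1(Y)\le H\sigma_2(Y)\big)$.*

*Proof.* Condition on such a $Y$. Fitting is unaffected by positive rescaling of $Y$, $X_1$ or $X_d$, so assume $\sigma_2(Y)=1$. Let $U\Sigma V^\top$ be the rank two truncated SVD of $Y$, and let $W^*=U_*\Sigma_*V_*^\top$. The matrices $F:=U_*\Sigma_*\Sigma^{-1}U^\top$ and $F':=VV_*^\top$ have norm at most one and satisfy $FYF'=W^*$.

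Perturbing each by at most $\beta/H$, with $\beta\le1$, changes the product by at most $3\beta$. For a small constant $\beta$, the normalized product therefore fits. After scaling by a small constant, this set of pairs lies where the density of $(X_d,X_1)$ is bounded below. Its volume is at least $cH^{-k(m+m')}$. ∎

### A.2 Proof for an Arbitrary Distribution

Write $Y=Y^+BY^-$, where $B$ is a single layer and $Y^\pm$ each have $d/2+O(1)$ layers. Let $a_i$ and $a_i'$ be the singular values of $Y^+$ and $Y^-$. Fix $\xi>0$. By Lemma 6, with high probability $\log a_i$ and $\log a'_i$ are within $\xi d$ of $\lambda_id/2$ for $i=1,2$. Condition on such $Y^\pm$.

The singular values of $Y$ are those of the matrix $(a_i\tilde B_{ij}a'_j)_{ij}$, where $\tilde B$ is $B$ multiplied on both sides by orthogonal matrices determined by $Y^\pm$. For some constant $b>0$, the density of $\tilde B$ is at least $c$ on $\{\|\tilde B\|_F\le4b\}$. Hence the event
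$$\|\tilde B\|_F\le4b,\qquad \tilde B_{12},\tilde B_{21}\ge b,\qquad|\tilde B_{11}|\le e^{-gd/2}$$
has probability at least $ce^{-gd/2}$.

On this event, every entry satisfies $|a_i\tilde B_{ij}a_j'|\le Ce^{(\lambda_1+\lambda_2)d/2+2\xi d}$. For large $d$, the leading $2\times2$ minor has absolute value at least $\frac{b^2}2e^{(\lambda_1+\lambda_2)d-4\xi d}$. Since $\sigma_1\sigma_2$ dominates every $2\times2$ minor, $\sigma_1(Y)/\sigma_2(Y)\le Ce^{8\xi d}$. Apply Lemma 1 and let $\xi\to0$. ∎

### A.3 Proof for the Gaussian Distribution

*Lower bound.* By Lemma 8, we may replace $Y$ by a product of $d-2$ independent Bartlett matrices $T$. Tilt the law of each by the density $e^J(T_{22}/T_{11})^{1/2}$. Under the tilt, $T_{11}$ and $T_{22}$ are both $\chi_{k-1/2}$ variables. Put $\lambda:=\mathbb E\log\chi_{k-1/2}$. The other diagonal entries have smaller mean logarithm.

Each entry of the product is a sum of polynomially many monomials. Each monomial consists of fewer than $k$ off-diagonal entries and at most $k$ consecutive runs of diagonal entries. By the law of large numbers, with high tilted probability $\sigma_1\le e^{\lambda d+o(d)}$, while the leading $2\times2$ minor is $e^{2\lambda d+o(d)}$. Thus $\sigma_1/\sigma_2\le e^{o(d)}$.

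The density of the original law with respect to the tilted one is $e^{-J(d-2)}\prod(T_{11}/T_{22})^{1/2}$. This is $e^{-Jd+o(d)}$ with high tilted probability. Lemma 1 now gives $p_d\ge e^{-Jd-o(d)}$.

*Upper bound.* Let $\ell_1,\ell_2,\ell_3$ be the Gram–Schmidt lengths of the first three columns of $W$. Lemma 8 gives
$$\mathbb E(\ell_2/\ell_1)^{1/2}=Ce^{-Jd},\qquad\mathbb E(\ell_3/\ell_1)=Ce^{-J'd},\qquad J':=\log\frac{\Gamma(\frac k2)\Gamma(\frac{k-2}2)}{\Gamma(\frac{k-1}2)^2}.$$
Given the singular values of $W$, its right singular vectors are Haar distributed. So if $\sigma_r(W)\ge\beta$ for $r\in\{2,3\}$, then with conditional probability at least $1/2$ all of $\ell_1,\dots,\ell_r$ lie in $[c\beta,1]$. Markov's inequality yields
$$\mathcal P(\sigma_2(W)\ge\beta)\le C_\beta e^{-Jd},\qquad\mathcal P(\sigma_3(W)\ge\beta)\le C_\beta e^{-J'd}.$$
Since $\epsilon<L_1$, a fitting matrix of unit norm has $\sigma_2$ bounded below. Hence $p_d\le Ce^{-Jd}$.

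*Generalization.* Both $J$ and $J'$ are second differences of $\log\Gamma$, and
$$J=\int\big(\tfrac14-|x-\tfrac{2k-1}4|\big)_+\psi'(x)\,dx<\int\big(\tfrac12-|x-\tfrac{k-1}2|\big)_+\psi'(x)\,dx=J'.$$
So for fixed $\beta$, the output of G&C has $\sigma_3<\beta$ with probability $1-e^{-\Omega(d)}$. Applying the RIP to its rank two truncation minus $W^*$ gives $\|W-W^*\|_F\le\sqrt{n\epsilon/(1-\delta)}+C\beta$. Take $\beta$ small. ∎

## Appendix B: Proof of Theorem 2

Section B.1 is deterministic. Section B.2 shows that its hypothesis holds under the prior.

### B.1 Descent Is Trapped Near the Rank One Matrices

**Lemma 2.** *For every $K$ there are $\rho>0$ and $\zeta_0\in(0,1)$, independent of $d$, with the following property. If $0<\zeta\le\zeta_0$ and $\sigma_1(W)\sigma_2(W)\le\zeta$ throughout the ball of radius $\rho$ around $\theta$, then $\tau_K(\theta)\ge1/\zeta$.*

*Proof.* The constants below do not depend on $\rho$, which is chosen last. Write $R:=\nabla L(W)$ for the gradient with respect to the matrix $W$.

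*Step 1: a gradient inequality.* Let $\mathcal K$ be the set of rank one matrices with loss at most $L(0)-1/(2K)$. By the RIP, it is a compact subset of the analytic manifold of rank one matrices. The Łojasiewicz inequality says that near any critical point $E_0$ of $L$ on this manifold, $\|\operatorname{grad}L\|\ge c|L-L(E_0)|^\alpha$ for some $\alpha<1$.

By compactness, there are a finite non-empty set $\mathcal V\subset[0,L(0)]$ and $\alpha\in[\frac12,1)$ such that
$$\|\operatorname{grad}L\|\ge c\,\phi(L)^\alpha\ \text{ on }\mathcal K,\qquad\phi(x):=\operatorname{dist}(x,\mathcal V).$$
Put $G(W):=\|RW^\top\|_F+\|W^\top R\|_F$. At $E=\sigma uv^\top\in\mathcal K$ we have $G(E)=\sigma(\|Rv\|+\|R^\top u\|)\ge c\|\operatorname{grad}L(E)\|$.

Now let $W$ satisfy $L(W)\le L(0)-1/K$ and $\sigma_1\sigma_2\le\zeta$, and let $E$ be its best rank one approximation. The loss bound forces $\sigma_1\ge c$, so $\|W-E\|_F\le C\zeta$. The RIP then bounds $\|E\|_F$. For small $\zeta_0$ we obtain $E\in\mathcal K$ and
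$$L(W)\ge L_1-C\zeta>\epsilon.\tag{1}$$
Both $G$ and $L$ are Lipschitz on bounded sets, and $\alpha<1$. So for a large constant $C_0$ and small $\zeta_0$, we have $G(W)\ge c\,\phi(L(W))^\alpha$ whenever $\phi(L(W))\ge C_0\zeta$.

Finally, $RW^\top=(\nabla_{W_d}L)W_d^\top$ and $W^\top R=W_1^\top\nabla_{W_1}L$. Every weight setting with product $W$ therefore satisfies
$$(\|W_1\|+\|W_d\|)\,\|\nabla_\theta L\|\ge c\,\phi(L)^\alpha\qquad\text{if }\phi(L)\ge C_0\zeta.\tag{2}$$

*Step 2: the length of a run.* Consider a discrete $K$-run from a warm start. Restrict attention to steps that end by time $1/\zeta$ and begin before the run has left the ball. Let $l_t$ be the length of step $t$, let $D_t$ be its loss decrease, and put
$$\phi_t:=\phi(L(\theta_t)),\qquad s_t:=2K+2\sum_{i<t}l_i,\qquad I_t:=\int_{L(\theta_{t+1})}^{L(\theta_t)}\phi(x)^{-\alpha}dx .$$
Then $s_t\ge\|W_1\|+\|W_d\|$ at step $t$, and $\sum_tI_t\le C$. Since $\phi$ is 1-Lipschitz, $I_t\ge D_t/(\phi_t+D_t)^\alpha$ when $D_t>0$. Definition 1 gives $l_t\|\nabla L(\theta_t)\|\le KD_t$ and $l_t^2\le K\eta_tD_t$. There are three kinds of steps.

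(a) If $D_t>\phi_t$, then $l_t\le K\sqrt{D_t}\le CD_t^{1-\alpha}\le CI_t$.

(b) If $D_t\le\phi_t$ and $\phi_t\ge C_0\zeta$, then (2) gives $l_t\le Cs_tD_t/\phi_t^\alpha\le Cs_tI_t$.

(c) Otherwise, the interval of losses crossed lies within $2C_0\zeta$ of $\mathcal V$. These steps have total decrease at most $4|\mathcal V|C_0\zeta$. By Cauchy–Schwarz, their total length is at most $(K\sum\eta_t\sum D_t)^{1/2}\le C$.

Thus $s_{t+1}\le s_t(1+CI_t+l_t\mathbf 1_{\text{(c)}})$, so $s_t$ is bounded by a constant $s_*$. Take $\rho:=K+s_*$. By induction, the run stays in the ball until time $1/\zeta$, and by (1) it does not fit.

For gradient flow, (2) gives $\dot s\le Cs\,\phi(L)^{-\alpha}|\dot L|$ while $\phi(L)\ge C_0\zeta$. The remaining length is bounded as in (c), and the same conclusion follows. ∎

### B.2 The Gap Survives Bounded Perturbations

For $N$ consecutive unnormalized layers, let $\Omega_N(r)$ be the supremum of $\sigma_1\sigma_2$ of their product, over perturbations of total Euclidean norm at most $r$. The function $\Psi$ below is defined in Lemma 8.

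**Lemma 3.** *Fix $r>0$.*

*(i) For every $\xi>0$, $\Omega_N(r)\le e^{(\lambda_1+\lambda_2+\xi)N}$ with probability tending to one as $N\to\infty$.*

*(ii) For Gaussian $\mathcal Q$ and $s\in(0,\frac12)$, $\mathbb E\big(\Omega_d(r)/c_d^{2d}\big)^s\le e^{\Psi(s)d+o(d)}$.*

*Proof.* Group the inner layers into blocks of a fixed length $N_0$, leaving at most $N_0+1$ single layers. Let $F_b(\beta)$ be the analogous supremum for block $b$ at radius $\beta\le r$. A perturbation exceeds $\beta$ on at most $r^2/\beta^2$ blocks. Since $\sigma_1\sigma_2$ is submultiplicative,
$$\Omega_N(r)\le\prod_{j\text{ single}}(\|X_j\|+r)^2\cdot\max_{|I|\le r^2/\beta^2}\ \prod_{b\in I}F_b(r)\prod_{b\notin I}F_b(\beta).\tag{3}$$

(i) By Lemma 6 and dominated convergence, choose $N_0$ large and then $\beta$ small so that $\mathbb E\log F_b(\beta)\le(\lambda_1+\lambda_2+\xi/2)N_0$. Integrability gives $\max_b\log(F_b(r)/F_b(\beta))=o(N)$ in probability. Apply the law of large numbers to (3).

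(ii) We have $c_d^d\ge\|X_d\cdots X_1e_1\|$. The right side is the product of the factors by which successive blocks and single layers stretch the image of $e_1$. By rotational invariance, the triples $(F_b(\beta),F_b(r),\text{stretch factor})$ are independent, and each has the law it would have with input $e_1$. The same holds for the single layers. All moments needed below are finite by Hölder's inequality, since $2s<1$.

Replace the maximum in (3) by a sum of polynomially many terms. With $B$ the product over one block, this gives
$$\mathbb E\big(\Omega_d(r)/c_d^{2d}\big)^s\le d^{O(1)}\Big(\mathbb E\,F_b(\beta)^s\|Be_1\|^{-2s}\Big)^{d/N_0}.$$
As $\beta\to0$, the inner expectation tends to $\mathbb E(\sigma_1\sigma_2)^s\|Be_1\|^{-2s}$, where the singular values are those of $B$.

Let $V$ be the Haar matrix of right singular vectors of $B$, independent of the singular values, and let $V_{[2]}$ be its leading $2\times2$ corner. The Gram–Schmidt lengths of the first two columns of $B$ satisfy
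$$\sigma_1|V_{11}|\le\ell_1=\|Be_1\|\le\sigma_1,\qquad\ell_1\ell_2\ge\sigma_1\sigma_2|\det V_{[2]}| .$$
Hence, with constants independent of $N_0$,
$$\mathbb E(\sigma_1\sigma_2)^s\ell_1^{-2s}\le C_s\,\mathbb E(\sigma_2/\sigma_1)^s\le C_s'\,\mathbb E(\ell_2/\ell_1)^s=C_s'e^{N_0\Psi(s)} .$$
Take logarithms, divide by $d$, and let $d\to\infty$, then $\beta\to0$, then $N_0\to\infty$. ∎

### B.3 Conclusion of the Proof

Fix a large constant $M$ and put $\zeta:=\Omega_d(M\rho)/c_d^{2d}$. When $c_d\le M$, this bounds $\sigma_1\sigma_2$ on the ball in Lemma 2. By Lemma 7, $\log c_d\to\lambda_1$ in probability. Lemma 3(i) then gives $\zeta\le e^{-(g-\xi)d}$ with high probability for every $\xi>0$, which proves part (i).

For part (ii), Markov's inequality for $c_d^{2d}$ gives $\mathbb P(c_d>M)\le e^{-Jd}$ once $M$ is large. If $c_d\le M$ and $\tau_K\le T$, then Lemma 2 forces $\zeta\ge\zeta_0/T$. By Lemma 3(ii), for each $s\in(0,\frac12)$,
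$$\mathcal P(\tau_K\le T)\le e^{-Jd}+\sqrt{T/\zeta_0}\;e^{\Psi(s)d+o(d)} .$$
Let $s\to\frac12$, and use $\Psi(\frac12)=-J$ and Theorem 1(ii). ∎

## Appendix C: Proof of Theorem 3

Here $\mathcal Q$ is Gaussian. Sections C.1 and C.2 describe $W$ near a prior draw. Section C.3 shows that the flow reaches a warm start.

### C.1 A Perturbation Bound

**Lemma 4.** *Let $Y$ be a product of consecutive unnormalized layers, relabeled $X_1,\dots,X_N$. There are random variables $\kappa_0,\dots,\kappa_N$, with $\mathbb E\kappa_j^p\le C_p$ for every $p\in(0,1)$, such that the following holds. Let $\tilde Y$ be the product of any perturbed layers $X_j+\Delta_j$, and put $\Lambda:=\prod_{j\ge1}(1+\kappa_j\|\Delta_j\|)$. Then*
$$\|\tilde Y-Y\|\le\kappa_0(\Lambda-1)\|Y\|,\qquad\|\partial_a\tilde Y\|\le\kappa_0\kappa_j\Lambda\|Y\|\quad\text{for each entry }a\text{ of layer }j .$$

*Proof.* Fix a unit vector $x_0$, and define $\gamma_j:=\|X_jx_{j-1}\|$ and $x_j:=X_jx_{j-1}/\gamma_j$. Put
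$$\kappa'_j:=\max_{j\le i\le N}\frac{\|X_i\cdots X_{j+1}\|}{\gamma_i\cdots\gamma_{j+1}},\qquad\kappa_0:=\kappa_0',\qquad\kappa_j:=\kappa_j'/\gamma_j\quad(j\ge1).$$
Expand $\tilde Y$ multilinearly. The term with perturbations at the positions in a set $I$ has norm at most $\kappa_0\|Yx_0\|\prod_{j\in I}\kappa_j\|\Delta_j\|$. Summing over $I$ gives the first bound. Replacing layer $j$ by a matrix of unit norm gives the second.

By rotational invariance, $\kappa_j'$ is independent of $\gamma_j$, and $\mathbb E\gamma_j^{-p}\le C$. It remains to bound the moments of $\kappa_j'$. Take a unit vector $e\perp x_j$, and follow the pair $(x_j,e)$ through the later layers using Bartlett factors $\begin{pmatrix}u_t&z_t\\0&v_t\end{pmatrix}$. Multiplying these factors shows that
$$\max_i\frac{\|X_i\cdots X_{j+1}e\|}{\gamma_i\cdots\gamma_{j+1}}\le1+\sum_{t>j}\frac{|z_t|+v_t}{u_t}\prod_{j<t'<t}\frac{v_{t'}}{u_{t'}} .$$
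The $p$-th moment of the right side is at most $1+C\sum_{t\ge0}e^{t\Psi(p)}$, which is finite since $\Psi(p)<0$. Sum over an orthonormal basis of $x_j^\perp$. ∎

### C.2 Near the Draw, Only the Scale Changes

Let $\theta^0\sim\mathcal P$ and $E:=W(\theta^0)$. Let $\Pi$ be the orthogonal projection onto $E^\perp$, and let $\mathcal B$ be the ball of radius $d^{-0.45}$ around $\theta^0$. Put $S(\theta):=\sum_a\|\partial_aW\|_F^2$, summed over all individual weights, and $\iota:=\exp(-d^{0.39})$.

The ratio $\|\theta^0\|^2/d$ tends in probability to a positive constant. Euler's identity $d\cdot W=\sum_a\theta_a\partial_aW$ therefore gives, with high probability and throughout $\mathcal B$,
$$S\ge cd\,\|W\|_F^2,\qquad\|\nabla_\theta L\|\ge c\sqrt d\,|\langle R,W\rangle| .\tag{4}$$

**Lemma 5.** *With high probability, throughout $\mathcal B$,*
$$\|\Pi W\|_F\le d^{-0.01}\|W\|_F+\iota,\qquad\sum_a\|\Pi\,\partial_aW\|_F^2\le d^{-0.01}S+\iota .$$

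*Proof.* Since $c_d\to e^{\lambda_1}$, passing to unnormalized layers changes distances and derivatives only by constant factors. Split the product into five blocks $PP'MQ'Q$, where each of the four outer blocks has $N:=\lceil d^{0.4}\rceil$ layers. Divide each block by its operator norm at $\theta^0$. Tildes denote values at a point of $\mathcal B$. Call a quantity *negligible* if it is at most $\exp(-cd^{0.4})$. The following four facts hold with high probability, uniformly over $\mathcal B$.

1. *Outer blocks barely move.* Markov's inequality with $p=0.99$ gives $\kappa_0\le\log d$ and $(\sum\kappa_j^2)^{1/2}\le(\sum\kappa_j^p)^{1/p}\le d^{0.41}$. By Lemma 4, each outer block moves by at most $d^{-0.03}$, and the squared norms of its partial derivatives sum to at most $d^{0.83}$.

2. *Outer blocks have negligible $\sigma_2$.* Before rescaling, their initial norms are at least $e^{\lambda_1N-o(N)}$. Apply Lemma 3(i) and fact 1.

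3. *The middle block and its partial derivatives have norm at most $\exp(d^{0.39})$.* Markov's inequality gives $\sum\kappa_j^{26/27}\le d\log d$. Using $\log(1+x)\le Cx^{0.65}$ and Hölder's inequality,
$$\log\Lambda\le C(d\log d)^{0.675}(d^{-0.45})^{0.65}=o(d^{0.39}).$$

4. *$\|PP'MQ'Q\|\ge1/\log d$.* For any matrices, $\|FF'\|\ge\|F\|\|F'\|\,|\langle v,u\rangle|$, where $v$ is the top right singular vector of $F$ and $u$ is the top left singular vector of $F'$. Apply this four times, with $u$ uniform and independent of $v$ each time.

Let $Z$ be either $W$ or a derivative $\partial_aW$ with $a$ in $P'$, $M$ or $Q'$. By facts 1, 3 and 4, $Z=\tilde PH\tilde Q$ with $\|H\|\le\exp(2d^{0.39})$. By fact 2, $Z$ is negligibly far from a multiple of $uv^\top$, where $u$ is the top left singular vector of $\tilde P$ and $v$ is the top right singular vector of $\tilde Q$. The same statement at $\theta^0$ describes $E$. By fact 1, $u$ and $v$ move by $O(d^{-0.03})$ up to sign. Hence $\|\Pi Z\|_F\le Cd^{-0.03}\|Z\|_F$ up to a negligible error. This proves the first claim and handles these derivatives.

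For $a$ in $P$, write $W=\tilde P\tilde P'H$, so that $\partial_aW=(\partial_a\tilde P)\tilde P'H$. The block $\tilde P'$ has rank one up to a negligible error, and $\|\tilde P\tilde P'\|\ge1/(2\log d)$ by facts 1 and 4. So $\|\tilde P'H\|\le C\log d\,\|W\|_F$ up to a negligible error. By fact 1 and (4), these derivatives contribute at most $d^{0.84}\|W\|_F^2\le Cd^{-0.16}S$, again up to a negligible error. The block $Q$ is symmetric. ∎

### C.3 The Flow Reaches a Warm Start

Fix $b_0>0$ and put $b:=\langle\nabla L(0),E\rangle$. Call $\theta^0$ *good* if $|b|\ge b_0$, $\|\theta^0\|^2/d\in[c,C]$, and both (4) and the bounds of Lemma 5 hold. For a good start, non-negativity of $L$ along the line through $E$ gives $q(E)\ge b_0^2/(4L(0))$.

Let $\bar q$ be the maximum of $q$ on the unit sphere, and put
$$h:=L-L(0),\qquad h_0:=\min\Big\{\frac{b_0^2}{8\bar q},\ \frac{L(0)-\epsilon}2\Big\}.$$
We show that, outside an event of probability $O(1/d)$, the flow from a good start reaches $h\le-h_0$ within $\mathcal B$.

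*Step 1: estimates along the flow.* Suppose the flow is still in $\mathcal B$ and $h\ge-h_0$. Put $f:=\langle W,E\rangle$. Since the loss is bounded, Lemma 5 gives $|f|\le C$ and
$$h=bf+q(E)f^2+O(d^{-0.01}|f|+\iota),\qquad\langle R,E\rangle=b+2q(E)f+o(1).$$
Thus $\langle R,E\rangle^2=b^2+4q(E)h+o(1)\ge b_0^2/4$. In particular, $\langle R,E\rangle$ keeps its sign, and $|\langle R,W\rangle|\ge c|f|-C\iota$. Since $\partial_aL=\langle R,\partial_aW\rangle$, Lemma 5 and (4) give
$$\|\nabla_\theta L\|\ge c\sqrt d\,(|h|-C\iota),\qquad\|\nabla_\theta L\|^2\ge cS-C\iota,\tag{5}$$
$$\tfrac{d}{dt}\big(\operatorname{sgn}(f)\|W\|_F\big)=-\big(\langle R,E\rangle+o(1)\big)S\qquad\text{whenever }\|W\|_F=1 .\tag{6}$$

Put $w:=d^{-2}$. By (5), the part of the trajectory with $|h|\ge w$ takes finite time and has length $O(\log d/\sqrt d)$. By Cauchy–Schwarz, the part with $|h|\le w$ has length at most $\sqrt{2wd}=\sqrt{2/d}$ up to time $d$. Both lengths are $o(d^{-0.45})$.

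So there are two possibilities. Either the flow has $h\le-w$ by time $d$, and then it reaches $h\le-h_0$ inside $\mathcal B$. Or it stays in $\mathcal B$ with $h>-w$ throughout $[0,d]$. Let $\mathcal S$ be the set of good starts of the second kind.

*Step 2: $\mathcal P(\mathcal S)=O(1/d)$.* The prior lives on the smooth hypersurface $\mathcal H:=\{\theta:\|W(\theta)\|_F=1\}$. Let $n_\theta=\Theta(d)$ be the number of weights, and put $|\theta|^2:=\sum_jm_j\|W_j\|_F^2$. The density of the unnormalized Gaussian layers depends only on this norm.

Consequently, in the coordinates $\theta=e^s\omega$ with $\omega\in\mathcal H$, a suitable multiple $\mu$ of the scale invariant measure $|\theta|^{-n_\theta}d\theta$ equals $\mathcal P(d\omega)\,ds$. The annulus $\{c\sqrt d\le|\theta|\le C\sqrt d\}$ has $\mu$-measure $O(1)$.

Let $\Phi(\omega,t)$ be the position at time $t$ of the flow from $\omega$. It maps $\mathcal S\times[0,d]$ into this annulus. By (6), along each such trajectory $\operatorname{sgn}(f)\|W\|_F$ crosses each of the levels $\pm1$ in only one direction, and hence at most once. So the trajectory meets $\mathcal H$ at most twice, and $\Phi$ is at most two-to-one.

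By Liouville's formula, the Jacobian of $\Phi$ from $\mathcal P\otimes dt$ to $\mu$ is
$$|\dot s(0)|\,\exp\int_0^t\Big(-\operatorname{tr}\nabla_\theta^2L-n_\theta\tfrac d{dt'}\log|\theta|\Big)dt' .$$
We bound its three ingredients.

- Since $s=\frac1d\log\|W\|_F$, equations (4) and (6) give $|\dot s(0)|\ge c$.
- Since $\partial_a^2W=0$, we have $\operatorname{tr}\nabla_\theta^2L=2\sum_aq(\partial_aW)\le CS$. By (5), its integral is at most $C\int\|\nabla_\theta L\|^2+Cd\iota\le C$.
- Every layer satisfies $\frac d{dt}\|W_j\|_F^2=-2\langle R,W\rangle$, and convexity of $L$ in $W$ gives $\langle R,W\rangle\ge h>-w$. Hence $n_\theta\frac d{dt}\log|\theta|\le Cdw$, whose integral over $[0,d]$ is at most $C$.

The Jacobian is therefore at least $c$. The area formula gives $c\,d\,\mathcal P(\mathcal S)\le2\mu(\text{annulus})=O(1)$.

*Step 3: conclusion.* Take a good start outside $\mathcal S$ whose outer layers have Frobenius norm at most $K-1$, where $K\ge1/h_0$. The flow reaches a $K$-warm start for $\theta^0$. It does not fit earlier, because $L(0)-h_0>\epsilon$. Its fitting time is thus at least $\tau_K(\theta^0)$, and Theorem 2(i) applies.

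By Lemma 7, the limiting probability of the excluded starts tends to zero as $b_0\to0$ and $K\to\infty$. The last sentence of the theorem follows from Theorem 1(ii) and $4J<g$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 6.** *Let $Y_N$ be a product of $N$ unnormalized $k\times k$ layers. For $i=1,2$, $\frac1N\log\sigma_i(Y_N)$ converges almost surely and in mean to a finite constant $\lambda_i$, and $\lambda_1>\lambda_2$.*

*Proof.* The moment and bounded density assumptions make $\log\|X_j\|$ and $\log|\det X_j|$ integrable. Convergence is then the Furstenberg–Kesten theorem [8], applied to the layers and their second exterior powers.

By the Guivarc'h–Raugi theorem ([9]; see [4, Theorem III.6.1]), $\lambda_1>\lambda_2$ if the semigroup generated by the support preserves no finite union of proper non-zero subspaces, and has a rank one matrix as a limit of normalized elements. Both conditions hold, since the support contains a multiple of every invertible matrix. ∎

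**Lemma 7.** *We have $\log c_d\to\lambda_1$ in probability. Also, $b:=\langle\nabla L(0),W(\theta)\rangle$ satisfies $\sup_{d\ge3}\mathcal P(|b|\le t)\to0$ as $t\to0$. Finally, for every $\beta>0$ there is $K$ such that, for large $d$, optimally rescaling $W_d$ gives a $K$-warm start with probability at least $1-\beta$.*

*Proof.* Since $L$ is convex and $L(0)>L(W^*)$, we have $\nabla L(0)\ne0$. For each $Y\ne0$, the quantity $\langle\nabla L(0),X_dYX_1\rangle$ is a non-zero polynomial in $(X_d,X_1)$, so it is almost surely non-zero. By compactness and the reverse Fatou lemma,
$$\sup_{\|Y\|=1}\mathbb P\big(|\langle\nabla L(0),X_dYX_1\rangle|\le t\big)\to0\quad\text{as }t\to0 .$$
Together with $\|X_dYX_1\|_F\le\|X_d\|_F\|Y\|\|X_1\|$ and Lemma 6, this proves the first two claims.

The optimal scalar is $-b/(2q(W))$, and it gives loss $L(0)-b^2/(4q(W))\le L(0)-cb^2$. Since this loss is non-negative, the scalar has absolute value at most $2L(0)/|b|$. The norms of $W_1$ and $W_d$ are bounded in probability, and the last claim follows. ∎

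A *Bartlett matrix* is upper triangular with independent entries: $\chi_{k-i+1}$ in position $(i,i)$, and standard Gaussians above the diagonal.

**Lemma 8.** *Let $\mathcal Q$ be Gaussian, and put $\Psi(s):=\log\mathbb E(\chi_{k-1}/\chi_k)^s$ for independent chi variables.*

*(i) Apply consecutive layers to a fixed orthonormal frame. Up to a deterministic scalar, the triangular QR factor of the result is distributed as a product of independent Bartlett matrices, with $k$ replaced by $m$ for the last layer $X_d$.*

*(ii) $\Psi(\frac12)=-J$, $\Psi'(0)=-g$, $\Psi<0$ on $(0,1)$, and $0<J<g/4$.*

*Proof.* Part (i) is Bartlett's decomposition, iterated using rotational invariance. It underlies Newman's formula $g=\mathbb E\log(\chi_k/\chi_{k-1})$ [14], which says $g=-\Psi'(0)$. The moments of the chi distribution give
$$\Psi(s)=\log\frac{\Gamma(\frac{k-1+s}2)\,\Gamma(\frac{k-s}2)}{\Gamma(\frac{k-1}2)\,\Gamma(\frac k2)} .$$
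So $\Psi$ is strictly convex, symmetric about $\frac12$, and zero at $0$ and $1$, with $\Psi(\frac12)=-J$. Since $\Psi'(\frac12)=0$,
$$g=\int_0^{1/2}\Psi''(s)\,ds,\qquad J=\int_0^{1/2}s\,\Psi''(s)\,ds .$$
The trigamma function is strictly convex. Hence $\Psi''$ is strictly convex and symmetric about $\frac12$, and therefore strictly decreasing on $[0,\frac12]$. Thus $J/g$ is the mean of a strictly decreasing probability density on $[0,\frac12]$, so it is less than $\frac14$. ∎
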